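\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{From scalar to uniform strong laws of large numbers\\ for arbitrarily weighted sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines when a strong law of large numbers for real-valued weighted sums carries over to whole classes of functions. The weights may be any random array independent of the data. We show that the uniform error is almost surely bounded, in the limit and up to a universal constant, by one real-valued weighted sum plus a Lorentz-type functional of the weights. In particular, if the weights have bounded total mass, then a strong law for a single nondegenerate bounded function implies the strong uniform law over every bounded Glivenko--Cantelli class. More generally, we characterize the weights that give a strong uniform law over all classes with a prescribed envelope distribution and Marcinkiewicz--Zygmund rate. A counterexample shows that the Lorentz condition cannot be replaced by uniform convergence in mean. The main tool is a multiplier inequality that holds simultaneously over an arbitrary set of weight vectors. We prove it by inserting the observations into a fresh sample through a random matching and applying the Bednorz--Lata{\l}a theorem.
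\end{abstract}

\section{Introduction}

The bootstrap, the Bayesian bootstrap, the jackknife and subsampling all replace a sample average by a weighted one. To analyze an estimator or a posterior computed from reweighted data, one usually needs the weighted averages to converge almost surely and uniformly in a parameter. For a single parameter value, many strong laws are available \citep{cuzick,arenal,bai,chen}.

Uniform laws have been obtained one weighting scheme at a time. \citet{gine} treated Efron's bootstrap, \citet{vdv} exchangeable weights, and \citet[Chapter 10]{kosorok} i.i.d.\ and multinomial weights. \citet{spencer} took a more flexible route, feeding scalar strong laws into a covering argument. This yields uniform laws for the $m$-out-of-$n$ bootstrap and for negatively orthant dependent (NOD) weights. It requires a compact parameter space and continuity in the parameter. For faster rates it also requires H\"older continuity, polynomial covering numbers, and a number of moments that grows with the dimension.

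Their approach raises a general question: \emph{when does a scalar strong law for a weighting scheme imply the uniform one?} For ordinary partial sums, results of \citet{kuelbs} and \citet{deacosta} show that the only extra ingredient is uniform convergence in probability. There are related results for particular summation methods \citep{deacostakuelbs,mikosch} and for bootstrap means in Banach spaces \citep{ahmed}. General weights present two obstacles. A Glivenko--Cantelli class need not have finite bracketing numbers, so covering arguments are unavailable. Also, a scalar strong law need not come with summable error probabilities, and a general array has no natural blocks along which to apply the Borel--Cantelli lemma.

We answer the question for arbitrary weights and arbitrary measurable classes. The answer rests on a maximal form of the classical multiplier inequality \citep{lt86,han}. The classical inequality concerns one weight vector, independent of the data. We show that taking a supremum over any set of weight vectors costs no more than it does for a single real-valued function.

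For Gaussian vectors, an additive bound of this kind is Chevet's inequality \citep{chevet}. Versions are known for unconditional log-concave matrices \citep{adamczak} and, in the Euclidean norm, for independent sub-Gaussian columns \citep{plan}. Our inequality allows any integrable distribution and any norm, and it measures fluctuations by the envelope of the class. The idea of combining sub-Gaussian increments of a norm with the majorizing measure theorem comes from the Gaussian work of \citet{schechtman}. In our setting the norm need not have such increments, and the main task is to construct a majorant that does.

Section~\ref{sec:main} states the results, Section~\ref{sec:examples} applies them to several weighting schemes, and Section~\ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:main}

Theorem~\ref{thm:max} is the maximal inequality and Theorem~\ref{thm:transfer} is its almost sure form. Theorem~\ref{thm:char} characterizes the weights for which strong uniform laws hold, and Theorem~\ref{thm:counter} is the counterexample.

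Let $X_1,X_2,\ldots$ be i.i.d.\ in a measurable space $\mathcal X$, let $\Theta$ be any set, and let $H:\Theta\times\mathcal X\to\R$. We call this a \emph{model}. Write $H_j=H(\cdot,X_j)$, $\mu(\theta)=\E H(\theta,X_1)$ and $\|g\|=\sup_{\theta\in\Theta}|g(\theta)|$. Throughout, $\eps_1,\eps_2,\ldots$ are independent uniform signs, independent of everything else, and $C$ is a universal constant that may change between occurrences.

\begin{condition}\label{cond:model}
\begin{itemize}
\item[(i)] Each $H(\theta,\cdot)$ is measurable. There is a measurable envelope $F:\mathcal X\to[0,\infty)$ with $|H(\theta,x)|\le F(x)$ for all $\theta,x$ and $\E F(X_1)<\infty$.
\item[(ii)] For all real $a_0,\ldots,a_n$, the map $(x_1,\ldots,x_n)\mapsto\|a_0\mu+\sum_{j=1}^na_jH(\cdot,x_j)\|$ is measurable.
\end{itemize}
\end{condition}

Part (ii) holds if $\Theta$ is countable, or if $\Theta$ is a separable metric space and $H$ is continuous in $\theta$. In particular, integrable random vectors in any separable Banach space are covered.

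\begin{condition}\label{cond:weights}
Each row $W_n=(W_{n1},W_{n2},\ldots)$ is a random real sequence with finitely many nonzero entries. The array $(W_{nj})$ is independent of $(X_1,X_2,\ldots)$.
\end{condition}

Both conditions are in force from now on. They place no restriction on signs, moments, or dependence within or between rows. We study
\[
S_n=\sum_jW_{nj}(H_j-\mu).
\]
For $k\ge0$ and a finitely supported sequence $a$, define
\[
\psi(k)=\E\Big\|\sum_{j=1}^k\eps_jH_j\Big\|,\qquad
\Lambda(a)=\int_0^\infty\psi\big(\#\{j:|a_j|>t\}\big)\,dt .
\]
The function $\psi$ is the Rademacher complexity of the unweighted problem. It is nondecreasing and subadditive. Symmetrization and the identity $|a_j|=\int_0^\infty\mathbf 1\{|a_j|>t\}\,dt$ give the classical multiplier inequality
\begin{equation}\label{eq:classical}
\E\Big\|\sum_ja_j(H_j-\mu)\Big\|\le2\Lambda(a).
\end{equation}

\begin{theorem}\label{thm:max}
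For every countable set $A$ of finitely supported real sequences,
\[
\E\sup_{a\in A}\bigg(\Big\|\sum_ja_j(H_j-\mu)\Big\|-C\Lambda(a)\bigg)_+
\le C\,\E\sup_{a\in A}\Big|\sum_ja_j\eps_jF(X_j)\Big| .
\]
\end{theorem}

The right-hand side depends on the model only through the distribution of its envelope. The term $\Lambda(a)$ cannot be reduced in general: the proof of Theorem~\ref{thm:char}, with $Z_j=1$, gives models in which the norm on the left equals $\Lambda(a)$ almost surely.

\begin{theorem}\label{thm:transfer}
Suppose $W_{nj}\to0$ almost surely as $n\to\infty$, for each $j$. Then, almost surely,
\[
\limsup_{n\to\infty}\|S_n\|\le C\limsup_{n\to\infty}\Big|\sum_jW_{nj}\eps_jF(X_j)\Big|+C\limsup_{n\to\infty}\Lambda(W_n).
\]
\end{theorem}

\begin{definition}
A model has \emph{order} $p\in[1,2)$ if $\psi(k)=o(k^{1/p})$.
\end{definition}

By symmetrization, this means that $k^{-1/p}\E\|\sum_{j\le k}(H_j-\mu)\|\to0$. Thus the models of order $1$ are exactly the Glivenko--Cantelli classes satisfying Condition~\ref{cond:model}, and Donsker classes have every order $p<2$ \citep[Sections 2.3 and 2.4]{vdv}. Define the Lorentz norm
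\[
\|a\|_{p,1}=\int_0^\infty\big(\#\{j:|a_j|>t\}\big)^{1/p}dt,
\qquad\text{so that}\quad\|a\|_{1,1}=\sum_j|a_j|.
\]

\begin{theorem}\label{thm:char}
Let $p\in[1,2)$. Let $Z_1,Z_2,\ldots\ge0$ be i.i.d., independent of the weights, with $0<\E Z_1^p<\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] $\|S_n\|\to0$ almost surely for every model of order $p$ that has an envelope with $F(X_1)$ distributed as $Z_1$.
\item[(b)] Almost surely, $\sum_jW_{nj}\eps_jZ_j\to0$ and $\sup_n\|W_n\|_{p,1}<\infty$.
\end{itemize}
\end{theorem}

For bounded models and weights of bounded mass, one parameter value decides the matter.

\begin{corollary}\label{cor:one}
Suppose the model is bounded and Glivenko--Cantelli, and $\sup_n\sum_j|W_{nj}|<\infty$ almost surely. If $S_n(\theta_0)\to0$ almost surely for one $\theta_0$ with $\mathrm{Var}\,H(\theta_0,X_1)>0$, then $\|S_n\|\to0$ almost surely.
\end{corollary}

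The theory for partial sums suggests that uniform convergence in mean should be able to replace the condition on $\Lambda(W_n)$. This is false, even in the compact and continuous setting.

\begin{theorem}\label{thm:counter}
There are deterministic nonnegative weights and a model, with $\Theta$ a compact metric space, $|H|\le1$ and $H$ continuous in $\theta$, such that
\begin{itemize}
\item[(i)] $\sum_jW_{nj}Z_j\to0$ almost surely for every i.i.d.\ real sequence with mean zero and finite variance;
\item[(ii)] $\E\|S_n\|\to0$;
\item[(iii)] $\limsup_n\|S_n\|\ge1$ almost surely.
\end{itemize}
\end{theorem}

\section{Examples of weighting schemes}\label{sec:examples}

Nonnegative weights that sum to one have $\|W_n\|_{1,1}=1$. For all such schemes, the scalar strong law for $\eps_jF(X_j)$ gives the uniform law over every Glivenko--Cantelli class with envelope $F$. For instance, the $m_n$-out-of-$n$ bootstrap mean of i.i.d.\ variables $Z_j$ converges almost surely to $\E Z_1$ if $n^{1-\delta}\log(n)/m_n\to0$ and $\E|Z_1|^{1/(1-\delta)}<\infty$ for some $\delta\in[0,1)$ \citep[Theorem 2.1]{arenal}. Hence Theorem 1 of \citet{spencer} holds for all Glivenko--Cantelli classes.

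For the next examples, let $V_n=(V_{n1},\ldots,V_{nn})$ be unnormalized weights. If $\sum_j|V_{nj}|^s\le Kn$, then $\#\{j:|V_{nj}|>t\}\le n\min(1,Kt^{-s})$. Therefore
\begin{equation}\label{eq:lorentz}
\sum_j|V_{nj}|^s=O(n)\text{ for some }s>p\quad\Longrightarrow\quad\|V_n\|_{p,1}=O(n^{1/p}).
\end{equation}
Let $p\in[1,2)$ and $\alpha,\beta\in(1,\infty)$ satisfy $1/\alpha+1/\beta=1/p$. Consider any model of order $p$ with $\E F(X_1)^\beta<\infty$.

Suppose first that $\sum_j|V_{nj}|^\alpha=O(n)$ almost surely, with arbitrary dependence. For deterministic weights of this kind, $n^{-1/p}\sum_jV_{nj}Z_j\to0$ almost surely whenever the $Z_j$ are i.i.d.\ and centered with $\E|Z_1|^\beta<\infty$. This is due to \citet{cuzick} for $p=1$ and to \citet{bai} for $p>1$. Conditioning on the weights and using (\ref{eq:lorentz}) and Theorem~\ref{thm:char}, we get $n^{-1/p}\|\sum_jV_{nj}(H_j-\mu)\|\to0$ almost surely.

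Suppose instead that the rows are independent, each row is NOD, $\alpha>2p$, and $\sum_j\E|V_{nj}|^\alpha=O(n)$. By \citet[Theorem 1]{chen}, $n^{-1/p}\sum_j(V_{nj}Z_j-\E V_{nj}Z_j)\to0$ almost surely for i.i.d.\ $Z_j$, independent of the weights, with $\E|Z_1|^\beta<\infty$. Fix $s\in(p,\alpha/2)$. The case $p=1$, $Z_j=1$ of that result, applied to the NOD weights $(V_{nj}^\pm)^s$, gives $\sum_j|V_{nj}|^s=O(n)$ almost surely. Theorem~\ref{thm:char} and the scalar law with $Z_j=1$ then yield
\[
\frac1{n^{1/p}}\Big\|\sum_j\big(V_{nj}H_j-\E(V_{nj})\mu\big)\Big\|\xrightarrow[n\to\infty]{\mathrm{a.s.}}0 .
\]
Theorem 3 of \citet{spencer} reaches this conclusion for H\"older classes of exponent $a$ and covering dimension $D$, using $q$ moments of the weights and the data with $q>((1-1/p)D/a+1)/(1/p-1/2)$. Such classes are Donsker and have an envelope in $L^q$. Taking $\alpha=q$ shows that $q>2p$ suffices, whatever the dimension and smoothness.

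Theorem~\ref{thm:transfer} also applies at the scale of the law of the iterated logarithm. Suppose $\psi(k)=O(\sqrt k)$ and $\sum_j|V_{nj}|^s=O(n)$ almost surely for some $s>2$. Then $\Lambda(V_n)=O(\sqrt n)$. So for any constants $b_n$ with $b_n/\sqrt n\to\infty$, almost surely,
\[
\limsup_n\frac1{b_n}\Big\|\sum_jV_{nj}(H_j-\mu)\Big\|\le C\limsup_n\frac1{b_n}\Big|\sum_jV_{nj}\eps_jF(X_j)\Big| .
\]
This transfers scalar rates, though not their exact constants.

Finally, Theorem~\ref{thm:max} allows weights chosen after seeing the data. If $|H|\le1$ and $\mathcal I$ is any family of index sets of size at most $k$, then
\[
\E\sup_{I\in\mathcal I}\Big\|\sum_{j\in I}(H_j-\mu)\Big\|\le C\psi(k)+C\,\E\sup_{I\in\mathcal I}\Big|\sum_{j\in I}\eps_j\Big| .
\]
The complexity of the model and the complexity of the subsample selection therefore add.

\section{Proofs}\label{sec:proofs}

We use three standard facts about a finite sum $\Sigma=\sum_j\xi_j$ of independent symmetric random vectors \citep[Proposition 2.3, Theorem 4.4 and Proposition 6.8]{lt91}.
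\begin{itemize}
\item L\'evy's inequality: $\Pp(\max_j\|\xi_j\|>t)\le2\Pp(\|\Sigma\|>t)$.
\item Contraction: multiplying the $\xi_j$ by constants in $[-1,1]$ does not increase $\E\|\Sigma\|$, and at most doubles $\Pp(\|\Sigma\|>t)$.
\item The Hoffmann-J{\o}rgensen inequality: if all $\|\xi_j\|\le t$ and $\Pp(\|\Sigma\|>t)\le1/24$, then $\E\|\Sigma\|\le12t$.
\end{itemize}
Call a real variable $\xi$ \emph{$\sigma$-sub-Gaussian} if $\E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. By Jensen's inequality, an average of $\sigma$-sub-Gaussian variables with deterministic weights is $\sigma$-sub-Gaussian. The first lemma records the two deep results on which we rely.

\begin{lemma}\label{lem:BL}
For finite $A\subset\R^n$, let $b(A)=\E\max_{a\in A}\sum_ja_j\eps_j$, and define $g(A)$ in the same way with independent standard Gaussian variables.
\begin{itemize}
\item[(i)] There are finite sets $A_1,A_2$ with $A\subset A_1+A_2$, $\max_{a\in A_1}\|a\|_1\le Cb(A)$ and $g(A_2)\le Cb(A)$.
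\item[(ii)] If $\xi_a-\xi_{a'}$ is $\|a-a'\|_2$-sub-Gaussian for all $a,a'\in A$, then $\E\max_{a,a'\in A}|\xi_a-\xi_{a'}|\le Cg(A)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is Theorem 1.1 of \citet{bednorz}. Part (ii) is the comparison form of the majorizing measure theorem of \citet{talagrand}.
\end{proof}

Let $\rho\in[0,\infty)^n$ and write $\rho v=(\rho_jv_j)_j$. Call a random $C^1$ function $\Psi:\R^n\to\R$ \emph{$\rho$-tame} if $\Psi(0)=0$ and, for all $a,v\in\R^n$, the directional derivative $\partial_v\Psi(a)$ is $\|\rho v\|_2$-sub-Gaussian and always satisfies $|\partial_v\Psi(a)|\le\|\rho v\|_1$.

\begin{lemma}\label{lem:tame}
If $\Psi$ is $\rho$-tame and $A\subset\R^n$ is finite, then
\[
\E\max_{a\in A}|\Psi(a)|\le C\,\E\max_{a\in A}\Big|\sum_ja_j\eps_j\rho_j\Big|.
\]
\end{lemma}
\begin{proof}
The function $\Psi$ does not depend on coordinates with $\rho_j=0$, so after rescaling we may assume that all $\rho_j=1$. We may also assume $0\in A$. Integrating along segments shows that $\Psi(a)-\Psi(a')$ is $\|a-a'\|_2$-sub-Gaussian and bounded in absolute value by $\|a-a'\|_1$. Using Lemma~\ref{lem:BL}(i), write $a=a^1+a^2$ and $0=z^1+z^2$ with $a^i,z^i\in A_i$. Then
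\[
|\Psi(a)|\le\|a^1\|_1+|\Psi(a^2)-\Psi(z^2)|+\|z^1\|_1 .
\]
Apply Lemma~\ref{lem:BL}(ii) on $A_2$.
\end{proof}

The next lemma is our source of tame functions. Consider a finite bipartite graph whose vertices are \emph{observations} $j$ and \emph{slots} $s$. They carry independent random elements $Y_j$ and $\tilde Y_s$. Whenever $js$ is an edge, $Y_j$ and $\tilde Y_s$ take values in the same space and have the same law. Let $\phi$ be a measurable real function of the slot values that changes by at most $w_s$ when the value in slot $s$ is changed.

For a matching $M$, let $\tilde Y^M$ be obtained from $\tilde Y$ by putting $Y_j$ in slot $s$ for every $js\in M$. Set
\[
G(M)=\E\big[\phi(\tilde Y^M)-\phi(\tilde Y)\,\big|\,Y\big].
\]
Call edge weights $x=(x_e)$ \emph{admissible} if they are nonnegative and their sum at each vertex is at most $1/4$. The distribution constructed below is the one introduced by \citet{shearer} for the Lov\'asz local lemma, specialized to matchings; see also \citet{scott}.

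\begin{lemma}\label{lem:matching}
For each admissible $x$ there is a probability distribution $\nu_x$ on matchings under which every edge $e$ is present with probability $x_e$, and the following holds. The function $\Gamma(x)=\sum_M\nu_x(M)G(M)$ is a polynomial in $x$. For any admissible $x$ and any direction $\dot x$, put $d_j=\sum_sw_s|\dot x_{js}|$. Then $\partial_{\dot x}\Gamma(x)$ is $4\|d\|_2$-sub-Gaussian and $|\partial_{\dot x}\Gamma(x)|\le4\|d\|_1$.
\end{lemma}
\begin{proof}
Write $x^M=\prod_{e\in M}x_e$. For a vertex set $U$, let $Q(U)=\sum_M(-1)^{|M|}x^M$, summed over matchings inside $U$. We claim that
\begin{equation}\label{eq:Q}
Q(U)\ge\tfrac12Q(U-v)>0\qquad(v\in U).
\end{equation}
Indeed, $Q(\emptyset)=1$ and $Q(U)=Q(U-v)-\sum_ux_{uv}Q(U-v-u)$, where $u$ runs over the neighbors of $v$ in $U$. By induction, $Q(U-v-u)\le2Q(U-v)$, and admissibility gives (\ref{eq:Q}).

For a matching $M$ inside $U$, let $U-M$ be the set of vertices it leaves unmatched, and put
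\[
\nu^U(M)=x^MQ(U-M)=\sum_{M'\supset M}(-1)^{|M'\setminus M|}x^{M'}\ge0,
\]
where $M'$ runs over matchings inside $U$. M\"obius inversion gives $\sum_{M\supset M_0}\nu^U(M)=x^{M_0}$ for every matching $M_0$ inside $U$. So $\nu^U$ is a probability distribution with the required edge probabilities. Take $\nu_x=\nu^{\mathcal V}$, where $\mathcal V$ is the full vertex set.

By M\"obius inversion again, $G(M)=\sum_{M_0\subset M}\hat G(M_0)$ with coefficients that do not depend on $x$. Hence $\Gamma(x)=\sum_{M_0}\hat G(M_0)x^{M_0}$. For $e=js$, summing over matchings that avoid $j$ and $s$,
\[
\frac{\partial\Gamma}{\partial x_e}=\sum_{M_0}\hat G(M_0+e)\,x^{M_0}
=\sum_M\nu^{\mathcal V-j-s}(M)\big(G(M+e)-G(M)\big).
\]
Two applications of (\ref{eq:Q}) give $\nu^{\mathcal V-j-s}(M)=\kappa_{js}(M)\nu_x(M)$ with deterministic $\kappa_{js}(M)\in(0,4]$. Therefore
\[
\partial_{\dot x}\Gamma(x)=\sum_M\nu_x(M)\sum_{j\in\mathcal V-M}\zeta_j(M),\qquad
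\zeta_j(M)=\sum_{s\in\mathcal V-M}\dot x_{js}\,\kappa_{js}(M)\big(G(M+js)-G(M)\big).
\]
Fix $M$ and condition on the matched observations. Then $\zeta_j(M)$ is a function of $Y_j$ alone, and $|\zeta_j(M)|\le4d_j$. It has mean zero, because $Y_j$ and $\tilde Y_s$ have the same law. By Hoeffding's lemma, $\sum_j\zeta_j(M)$ is $4\|d\|_2$-sub-Gaussian. Averaging over $M$ proves both claims.
\end{proof}

We now return to the model. We may assume $\psi(1)>0$, since otherwise every $H_j$ vanishes almost surely. Let $r_j$ be the smallest number $2^c$, $c\in\mathbb Z$, that is at least $\|H_j\|$, with $r_j=0$ if $H_j=0$. Thus $r_j\le2\|H_j\|\le2F(X_j)$. Let $\pi_c=\Pp(r_1=2^c)$. When $\pi_c>0$, a \emph{vector of type $c$} means a copy of $\eps_1H_1$ conditioned on $r_1=2^c$. It is symmetric and has norm at most $2^c$. Formally it is specified by a sign and a point of $\mathcal X$, so Condition~\ref{cond:model} makes all the norms below measurable.

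\begin{lemma}\label{lem:psi}
Let $N\ge0$ be an integer.
\begin{itemize}
\item[(i)] $\sum_c2^c\min(1,N\pi_c)\le8\psi(N)$.
\item[(ii)] A sum of independent vectors consisting of $n_c\le N\pi_c$ vectors of each type $c$ has expected norm at most $2\psi(N)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The value $2^c$ occurs among $r_1,\ldots,r_N$ with probability at least $\frac12\min(1,N\pi_c)$. The distinct values that occur sum to at most $4\max_{j\le N}\|H_j\|$. Jensen's inequality in the signs gives $\E\max_{j\le N}\|H_j\|\le\psi(N)$.

(ii) Generate $\sum_{j\le N}\eps_jH_j$ by drawing the type counts $B_c\sim\mathrm{Binomial}(N,\pi_c)$ jointly, and then taking the first $B_c$ terms of an independent i.i.d.\ sequence of type $c$. Let $\Sigma_c$ be the sum of the first $n_c$ terms of that sequence. A binomial median is at least the integer part of the mean, so $\Pp(B_c\ge n_c)\ge1/2$. Contraction, Jensen's inequality, and contraction again give
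\[
\psi(N)\ge\E\Big\|\sum_c\mathbf 1\{B_c\ge n_c\}\Sigma_c\Big\|
\ge\E\Big\|\sum_c\Pp(B_c\ge n_c)\Sigma_c\Big\|\ge\frac12\E\Big\|\sum_c\Sigma_c\Big\|.\qedhere
\]
\end{proof}

The following lemma is the symmetric form of Theorem~\ref{thm:max}. It includes a truncation that is needed for Theorem~\ref{thm:transfer}.

\begin{lemma}\label{lem:core}
Fix $b_1,\ldots,b_n\in(0,\infty]$, and put $\rho_j=r_j\mathbf 1\{r_j\le b_j\}$ and $Y_j=\eps_jH_j\mathbf 1\{r_j\le b_j\}$. For every finite $A\subset\R^n$,
\[
\E\max_{a\in A}\bigg(\Big\|\sum_ja_jY_j\Big\|-C\Lambda(a)\bigg)_+\le CB,
\qquad B:=\E\max_{a\in A}\Big|\sum_ja_j\eps_j\rho_j\Big| .
\]
\end{lemma}
\begin{proof}
It suffices to prove this with $a_j^+$ in place of $a_j$ inside the norm, since that result can also be applied to $-A$. We bound the norm by a tame function, a multiple of $\Lambda(a)$, and an excess term that records when a weight vector gives some type more than its expected share.

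\medskip\noindent\emph{Step 1: splitting the weights by magnitude.}
Let $\chi(u)=\cos^2(\pi u/2)$ for $|u|<1$ and $\chi(u)=0$ otherwise. This function is $C^1$, with $|\chi'|\le\pi\sqrt\chi$ and $\sum_{l\in\mathbb Z}\chi(u-l)=1$. Put $q_l(t)=2^{-l-3}t\,\chi(\log_2t-l)$ for $t>0$, and $q_l(t)=0$ for $t\le0$. Then $q_l$ is $C^1$, vanishes outside $(2^{l-1},2^{l+1})$, and satisfies
\begin{equation}\label{eq:q}
\sum_lq_l\le\frac14,\qquad8\sum_l2^lq_l(t)=t^+,\qquad|q_l'|\le C2^{-l}\sqrt{q_l}.
\end{equation}
From now on, $l$ runs over the finitely many integers for which $q_l(a_j)>0$ for some $a\in A$ and some $j$. The middle identity in (\ref{eq:q}) remains valid at the coordinates of every $a\in A$.

Let $J_c=\{j\le n:\rho_j=2^c\}$. For $a\in\R^n$, suppressing $a$ from the notation, define
\[
q_{lj}=q_l(a_j),\qquad N_l=\#\{j:a_j>2^{l-1}\},\qquad T_{lc}=\sum_{j\in J_c}q_{lj},\qquad\tau_{lc}=\E T_{lc}\le N_l\pi_c .
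\]
The excess term is $\Delta(a)=\sum_{l,c}2^{l+c}(T_{lc}-3\tau_{lc})_+$. Integrating over the intervals $(2^{l-2},2^{l-1}]$ in the definition of $\Lambda$ gives
\begin{equation}\label{eq:levels}
\sum_l2^l\psi(N_l)\le4\Lambda(a).
\end{equation}

\medskip\noindent\emph{Step 2: a tame function.}
Condition on $\rho$. The $Y_j$ are then independent. Those with $j\in J_c$ are of type $c$, and those with $\rho_j=0$ vanish. For each $c$ with $J_c\ne\emptyset$, and for $T\ge0$, let
\[
\omega_{mc}(T)=\chi\Big(\log_2\frac{8(1+T)}{\pi_c}-m\Big).
\]
Let $m$ run over $\{0,\ldots,m_*\}$, with $m_*$ so large that $\sum_m\omega_{mc}=1$ on $[0,n]$ for all these $c$. We have $\sum_m|\omega_{mc}'(T)|\le C/(1+T)$, and
\begin{equation}\label{eq:omega}
\omega_{mc}(T)>0\quad\Longrightarrow\quad4(1+T)<2^m\pi_c<16(1+T).
\end{equation}
For each triple $(l,m,c)$, create $n_{mc}=\lfloor2^m\pi_c\rfloor$ slots. Each holds an independent vector $\tilde Y_s$ of type $c$ and is joined to every $j\in J_c$ by an edge of weight
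\[
x_{js}(a)=q_{lj}\,\omega_{mc}(T_{lc})/n_{mc}.
\]
By (\ref{eq:omega}), $n_{mc}\ge4T_{lc}+3$ whenever $\omega_{mc}(T_{lc})>0$. So the weights at a slot sum to at most $1/4$. The weights at an observation $j\in J_c$ sum to $\sum_lq_{lj}\le1/4$. Thus $x(a)$ is admissible for every $a\in\R^n$.

For $k\in\mathbb Z$, let the \emph{box} $\mathcal B_{lk}$ consist of the slots $(l,m,c)$ with $2^{k-1}<\psi(2^m)\le2^k$. If $m'$ is the largest $m$ occurring in a box, then the box has at most $2^{m'+1}\pi_c$ slots of type $c$. Lemma~\ref{lem:psi}(ii) gives
\begin{equation}\label{eq:box}
\E\Big\|\sum_{s\in\mathcal B_{lk}}\tilde Y_s\Big\|\le2\psi(2^{m'+1})\le2^{k+2}.
\end{equation}
Apply Lemma~\ref{lem:matching} to $\phi(y)=\sum_{l,k}2^l\|\sum_{s\in\mathcal B_{lk}}y_s\|$, with $w_s=2^{l+c+1}$, and set $\Psi(a)=\Gamma(x(a))$. This function is $C^1$ and $\Psi(0)=0$.

We check that $\Psi$ is $C\rho$-tame. Let dots denote derivatives at $a$ in the direction $v$, and let $v^{lc}$ be the restriction of $v$ to $\{j\in J_c:q_{lj}>0\}$. By (\ref{eq:q}) and the Cauchy--Schwarz inequality, for $j\in J_c$,
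\begin{equation}\label{eq:dots}
|\dot q_{lj}|\le C2^{-l}|v^{lc}_j|,\qquad
|\dot T_{lc}|\le C2^{-l}\min\big(\|v^{lc}\|_1,\sqrt{T_{lc}}\,\|v^{lc}\|_2\big).
\end{equation}
For $j\in J_c$, the quantity $d_j$ in Lemma~\ref{lem:matching} satisfies
\[
d_j\le C\sum_l2^{l+c}\Big(|\dot q_{lj}|+q_{lj}\frac{|\dot T_{lc}|}{1+T_{lc}}\Big).
\]
The vector $(q_{lj})_{j\in J_c}$ has $\ell_1$ norm $T_{lc}$ and $\ell_2$ norm at most $\sqrt{T_{lc}}$. So by (\ref{eq:dots}), the $(l,c)$ summand, viewed as a vector in $j$, has $\ell_i$ norm at most $C2^c\|v^{lc}\|_i$ for $i=1,2$. It is supported on $\{j\in J_c:q_{lj}>0\}$, and each $j$ lies in at most two of these sets. Hence $\|d\|_i\le C\|\rho v\|_i$ for $i=1,2$, and $\Psi$ is $C\rho$-tame. Applying Lemma~\ref{lem:tame} conditionally and then averaging over $\rho$ gives
\begin{equation}\label{eq:Psi}
\E\max_{a\in A}|\Psi(a)|\le CB.
\end{equation}

\medskip\noindent\emph{Step 3: bounding the norm.}
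Fix $a\in A$. Write $\Psi(a)=\sum_{l,k}2^l\Psi_{lk}$ according to the terms of $\phi$, and put
\[
\Sigma_{lk}=\sum_{s\in\mathcal B_{lk}}\sum_jx_{js}Y_j,\qquad R_{lk}=\sum_{s\in\mathcal B_{lk}}\sum_jx_{js}\rho_j .
\]
By (\ref{eq:q}), $\sum_ja_j^+Y_j=8\sum_{l,k}2^l\Sigma_{lk}$. Averaging $\sum_{s\in\mathcal B_{lk}}\tilde Y^M_s$ over $\tilde Y$ and $M\sim\nu_x$ gives $\Sigma_{lk}$. So Jensen's inequality and (\ref{eq:box}) give $\|\Sigma_{lk}\|\le\Psi_{lk}+2^{k+2}$. The triangle inequality gives $\|\Sigma_{lk}\|\le R_{lk}$ and $|\Psi_{lk}|\le2R_{lk}$. Consequently,
\[
\|\Sigma_{lk}\|\le\Psi_{lk}+\min(2^{k+2},3R_{lk}).
\]

Fix $l$. If $N_l=0$, all $R_{lk}$ vanish. Otherwise, the terms $2^{k+2}$ with $2^k<2\psi(128N_l)$ sum to at most $C\psi(N_l)$. In the remaining boxes every slot has $\psi(2^m)>\psi(128N_l)$, and hence $2^m>128N_l$. By (\ref{eq:omega}), the $R_{lk}$ of these boxes sum to at most
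\[
\sum_c2^cT_{lc}\mathbf 1\{1+T_{lc}>8N_l\pi_c\}
\le\sum_c2^c\big(2(T_{lc}-3N_l\pi_c)_++3\min(1,N_l\pi_c)\big).
\]
This inequality holds term by term. It is immediate when $N_l\pi_c<1$, and when $N_l\pi_c\ge1$ the indicator forces $T_{lc}>7N_l\pi_c$. Using $\tau_{lc}\le N_l\pi_c$, Lemma~\ref{lem:psi}(i) and (\ref{eq:levels}), we obtain
\begin{equation}\label{eq:majorant}
\Big\|\sum_ja_j^+Y_j\Big\|\le8\Psi(a)+C\Lambda(a)+C\Delta(a).
\end{equation}

\medskip\noindent\emph{Step 4: the excess term.}
Let $h(t)=t/(1+t)$. By Lemma~\ref{lem:psi}(i) and (\ref{eq:levels}), $\sum_{l,c}2^{l+c}h(\tau_{lc})\le C\Lambda(a)$. In view of (\ref{eq:Psi}) and (\ref{eq:majorant}), it remains to show that
\begin{equation}\label{eq:excess}
\E\max_{a\in A}\Big(\sum_{l,c}2^{l+c}\big[(T_{lc}-3\tau_{lc})_+-4h(\tau_{lc})\big]\Big)_+\le CB.
\end{equation}
Let $\rho'$ be an independent copy of $\rho$, with corresponding $J_c'$ and $T_{lc}'$. The bracket is convex in $\tau_{lc}=\E T'_{lc}$. So by Jensen's inequality, replacing each $\tau_{lc}$ by $T'_{lc}$ can only increase the left side of (\ref{eq:excess}).

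Omit the subscripts and put $U=T+T'$ and $D=T-T'$. Then $T-3T'=2D-U$. Since $2D-U\le U$ and $U(2D-U)\le D^2$, we have $(1+U)(T-3T')_+\le U+D^2$. Also $(1+U)h(T')\ge T'=(U-D)/2$. Hence
\begin{equation}\label{eq:algebra}
(T-3T')_+-4h(T')\le\frac{D^2+2D-U}{1+U}.
\end{equation}
Interchange $\rho_j$ and $\rho_j'$ whenever $\eps_j=-1$. This preserves their joint law and every $U_{lc}$. It turns $D_{lc}$ into $\xi_{lc}+\xi'_{lc}$, where
\[
\xi_{lc}=\sum_{j\in J_c}\eps_jq_{lj},\qquad\xi'_{lc}=-\sum_{j\in J'_c}\eps_jq_{lj}.
\]
The numerator in (\ref{eq:algebra}) is then at most $(2\xi^2+2\xi-T)+(2\xi'^2+2\xi'-T')$. Write $\E_\eps$ for expectation over the signs, and note that $\E_\eps\xi^2\le T/4$ and $\E_\eps\xi'^2\le T'/4$. By the symmetry between the two samples, the left side of (\ref{eq:excess}) is at most $4\E\max_{a\in A}|\Phi(a)|$, where
\[
\Phi(a)=\sum_{l,c}2^{l+c}\,\frac{\xi_{lc}^2-\E_\eps\xi_{lc}^2+\xi_{lc}}{1+U_{lc}} .
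\]

Condition on $(\rho,\rho')$. We show that $\Phi$ is $C(\rho+\rho')$-tame. The derivative of the $(l,c)$ fraction in the direction $v$ is $\eta-\E_\eps\eta$, where
\[
\eta=\frac{(2\xi+1)\dot\xi}{1+U}-\frac{(\xi+1)\,\xi\,\dot U}{(1+U)^2},
\qquad|\eta|\le2|\dot\xi|+\frac{|\xi|\,|\dot U|}{1+U}.
\]
The bound uses $|\xi|\le U$. Now let $v^{lc}$ be the restriction of $v$ to $\{j\in J_c\cup J'_c:q_{lj}>0\}$, so that (\ref{eq:dots}) holds with $U$ in place of $T$. It follows that $|\eta|\le C2^{-l}\|v^{lc}\|_1$.

By Hoeffding's lemma, $\xi$ is $\sqrt U$-sub-Gaussian, and both $\dot\xi$ and $\xi\dot U/(1+U)$ are $C2^{-l}\|v^{lc}\|_2$-sub-Gaussian. The tail characterization of sub-Gaussian variables then shows that $\eta-\E_\eps\eta$ is $C2^{-l}\|v^{lc}\|_2$-sub-Gaussian. This variable depends only on the signs indexed by $\{j\in J_c:q_{lj}>0\}$. These sets are disjoint as $(l,c)$ runs over pairs with $l$ even, and likewise with $l$ odd. Within each parity the terms are therefore independent. Finally,
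\[
\sum_{l,c}\big(2^c\|v^{lc}\|_i\big)^i\le2\|(\rho+\rho')v\|_i^i\qquad(i=1,2).
\]
So $\Phi$ is $C(\rho+\rho')$-tame. Lemma~\ref{lem:tame} and the triangle inequality give (\ref{eq:excess}).
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:max}}]
By monotone convergence we may assume that $A$ is finite. Let $(H_j')$ be an independent copy of $(H_j)$. The sequence $(H_j-H_j')$ has the same law as $(\eps_j(H_j-H_j'))$. Jensen's inequality and the triangle inequality therefore give
\[
\E\max_{a\in A}\bigg(\Big\|\sum_ja_j(H_j-\mu)\Big\|-2C\Lambda(a)\bigg)_+
\le2\,\E\max_{a\in A}\bigg(\Big\|\sum_ja_j\eps_jH_j\Big\|-C\Lambda(a)\bigg)_+ .
\]
Apply Lemma~\ref{lem:core} with all $b_j=\infty$. Since $\rho_j\le2F(X_j)$, contraction given the data completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:transfer}}]
By Fubini's theorem we may assume that the weights are deterministic. Since every column tends to zero, Kolmogorov's zero--one law shows that
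\[
L_0=\limsup_n\Big\|\sum_jW_{nj}\eps_jH_j\Big\|\quad\text{and}\quad
L_1=\limsup_n\Big|\sum_jW_{nj}\eps_jF(X_j)\Big|
\]
are almost surely constant. Let $L_2=\limsup_n\Lambda(W_n)$, and assume $L_1,L_2<\infty$. Fix $t>L_1$ and choose $n_0$ such that
\[
\Pp\Big(\sup_{n\ge n_0}\Big|\sum_jW_{nj}\eps_jF(X_j)\Big|>t\Big)\le\frac1{48}.
\]
For $n_1\ge n_0$, use Lemma~\ref{lem:core} with $A=\{W_n:n_0\le n\le n_1\}$ and $b_j=2t/\max_{a\in A}|a_j|$.

Regard the scalar sums as one sum of independent symmetric vectors in $\R^A$ with the maximum norm. By L\'evy's inequality, with probability at least $23/24$ we have $r_j\le2F(X_j)\le b_j$ for all $j$, so nothing is truncated. By contraction given the data, $\max_{a\in A}|\sum_ja_j\eps_j\rho_j|$ exceeds $2t$ with probability at most $1/24$. The summands of this truncated sum have norm at most $2t$, so the Hoffmann-J{\o}rgensen inequality gives $B\le24t$.

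Lemma~\ref{lem:core} and Markov's inequality now show that, with probability at least $1/2$,
\[
\Big\|\sum_jW_{nj}\eps_jH_j\Big\|\le C\Lambda(W_n)+Ct\qquad\text{for all }n_0\le n\le n_1 .
\]
Letting $n_1\to\infty$ and then $t\downarrow L_1$ gives $L_0\le C(L_1+L_2)$.

It remains to remove the signs. Let $S_n'$ be computed from an independent copy of the data. By symmetry, $\limsup_n\|S_n-S_n'\|\le2L_0$ almost surely. Fix a realization of the original data for which this holds almost surely in the copy, and choose a subsequence along which $\|S_n\|$ tends to its upper limit. Along this subsequence, Fatou's lemma and (\ref{eq:classical}) give $\E\liminf\|S_n'\|\le2L_2$. Hence $\limsup_n\|S_n\|\le2L_0+2L_2$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:char}}]
Assume (b). L\'evy's inequality, applied given the weights, shows that $\max_j|W_{nj}|Z_j\to0$ in conditional probability. Since $\Pp(Z_1>0)>0$, it follows that $\max_j|W_{nj}|\to0$ almost surely. For a model of order $p$ and any $\delta>0$, there is $K_\delta$ with $\psi(k)\le\delta k^{1/p}+K_\delta\mathbf 1\{k\ge1\}$ for all $k$. Thus
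\[
\Lambda(W_n)\le\delta\|W_n\|_{p,1}+K_\delta\max_j|W_{nj}|.
\]
So $\Lambda(W_n)\to0$ almost surely, and Theorem~\ref{thm:transfer} gives (a).

Assume (a). Consider the model with one parameter value whose observations are the $Z_j$ multiplied by independent signs. For every $K$ it satisfies
\[
\psi(k)\le K\sqrt k+\big(k\,\E Z_1^p\mathbf 1\{Z_1>K\}\big)^{1/p},
\]
so it has order $p$. This gives the first half of (b).

For the second half, let $W^*_{n1}\ge W^*_{n2}\ge\cdots$ be the ordered absolute values of $W_n$, and let $e_i=i^{1/p}-(i-1)^{1/p}$. Then $\|W_n\|_{p,1}=\sum_ie_iW^*_{ni}$. Suppose these norms are unbounded on an event of positive probability. On that event, $\sup_n\sum_{i\le I}e_iW^*_{ni}\uparrow\infty$ as $I\to\infty$. We can therefore choose deterministic integers $0=I_0<I_1<\cdots$ such that, with positive probability,
\[
\sup_n\sum_{i\le I_k}e_iW^*_{ni}\ge k^2\quad\text{for all }k\ge1 .
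\]
Put $\gamma_i=e_i/k$ for $I_{k-1}<i\le I_k$. The sequence $(\gamma_i)$ is nonincreasing and bounded by $1$, and $\sum_{i\le k}\gamma_i=o(k^{1/p})$. Moreover, $K_n=\sum_i\gamma_iW^*_{ni}$ is unbounded with positive probability.

Let $X_j=(Z_j,U_j)$, where the $U_j$ are independent and uniform on $[0,1]$. Let $\Theta$ consist of the functions $\theta=\sum_{i\le k}\pm\gamma_i\mathbf 1_{\{u_i\}}$, for all $k$, all signs, and all distinct $u_1,\ldots,u_k\in[0,1]$. Define $H(\theta,(z,u))=\min(z,1)\theta(u)$. Then $\mu=0$ and $F(z,u)=z$ is an envelope. Condition~\ref{cond:model}(ii) holds because, for each pattern of ties among the sample points, the supremum is a finite maximum. The $U_j$ are almost surely distinct, so $\psi(k)\le\sum_{i\le k}\gamma_i$ and the model has order $p$.

Let $j(i)$ be the position of the $i$th largest entry of $W_n$ in absolute value. Choosing $u_i=U_{j(i)}$ with matching signs gives
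\[
\|S_n\|\ge\sum_i\gamma_iW^*_{ni}\min(Z_{j(i)},1).
\]
Given the weights, the right side lies in $[0,K_n]$ and has mean $z_0K_n$, where $z_0=\E\min(Z_1,1)>0$. It is therefore at least $z_0K_n/2$ with conditional probability at least $z_0/2$. This contradicts (a).
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:one}}]
Condition on the weights, and let primes refer to an independent copy of the data. Put $z_0=\E|H(\theta_0,X_1)-H(\theta_0,X_1')|>0$. By symmetry and Jensen's inequality,
\[
z_0\,\E\sup_{n\ge k}\Big|\sum_jW_{nj}\eps_j\Big|\le\E\sup_{n\ge k}|S_n(\theta_0)-S_n'(\theta_0)|.
\]
The right side tends to zero as $k\to\infty$, by bounded convergence. Hence $\sum_jW_{nj}\eps_j\to0$ almost surely. Apply Theorem~\ref{thm:char} with $p=1$ and a constant envelope.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:counter}}]
Let $N_v=16^{v^2}$. Form a rooted tree whose vertices are numbered $1,2,\ldots$ in breadth-first order, and in which vertex $v$ has $4^{N_v}$ children. Let $\Theta$ be the compact metric space of infinite paths from the root. For $v\in\theta$, let $\theta(v)$ be the vertex following $v$ on $\theta$. An observation is a family $X=(\sigma_u)_{u\ge2}$ of independent uniform signs, and
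\[
H(\theta,X)=\sum_{v\in\theta}N_v^{-1/4}\sigma_{\theta(v)} .
\]
Then $|H|\le1$, $H$ is continuous in $\theta$, and $\mu=0$.

Choose disjoint sets $I_v\subset\mathbb N$ with $|I_v|=N_v$. Write $v\prec n$ if $v$ is a strict ancestor of $n$, and let $d_n$ be the number of such ancestors. The tree is locally finite, so $d_n\to\infty$. Set $W_1=0$ and, for $n\ge2$,
\[
W_n=\frac1{d_n}\sum_{v\prec n}N_v^{-3/4}\mathbf 1_{I_v}.
\]
For (i), note that $|\sum_jW_{nj}Z_j|\le d_n^{-1}\sum_{v\ge1}N_v^{-3/4}|\sum_{j\in I_v}Z_j|$. The series does not depend on $n$ and has finite expectation.

Let $\bar\sigma_u(w)$ be the average of coordinate $u$ over the observations in $I_w$. Then
\begin{equation}\label{eq:tree}
d_nS_n(\theta)=\sum_{w\prec n}\sum_{v\in\theta}(N_w/N_v)^{1/4}\,\bar\sigma_{\theta(v)}(w).
\end{equation}
For all $n$ and $\theta$, the terms with $v\ne w$ have total absolute value at most
\[
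\Xi=\sum_{v\ne w}(N_w/N_v)^{1/4}\max_{u\text{ child of }v}|\bar\sigma_u(w)| .
\]
By the sub-Gaussian maximal inequality, each maximum has expectation at most $\min(1,C\sqrt{N_v/N_w})$. Hence $\E\Xi\le C\sum_{v\ne w}2^{-|v^2-w^2|}<\infty$.

The remaining terms of (\ref{eq:tree}) are $\bar\sigma_{\theta(v)}(v)$ for those $v\in\theta$ with $v\prec n$. For every such $v$ except possibly the last, $\theta(v)$ is the child of $v$ that leads to $n$, which does not depend on $\theta$. Therefore
\[
d_n\E\|S_n\|\le1+\sum_vN_v^{-1/2}+\E\Xi,
\]
which proves (ii).

Finally, the probability that no child $u$ of $v$ has $\bar\sigma_u(v)=1$ is $(1-2^{-N_v})^{4^{N_v}}\le\exp(-2^{N_v})$. By the Borel--Cantelli lemma, there is almost surely a path $\theta$ with $\bar\sigma_{\theta(v)}(v)=1$ for all but finitely many $v\in\theta$. By (\ref{eq:tree}), $S_n(\theta)\to1$ as $n\to\infty$ along this path. This proves (iii).
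\end{proof}

\end{document}
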